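\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\braket}[2]{\langle #1|#2\rangle}
\newcommand{\ketbra}[1]{|#1\rangle\!\langle #1|}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ppi}{{\boldsymbol{\pi}}}
\newcommand{\ssi}{{\boldsymbol{\sigma}}}
\newcommand{\mmu}{{\boldsymbol{\mu}}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\OO}{\widetilde{\mathcal{O}}}
\newcommand{\err}{\varepsilon}
\newcommand{\Prep}{\textup{\textsf{PrepareFromSeeds}}}

\title{Simpler quantum mixing for slowly evolving\\ sequences of Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

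\begin{document}
\maketitle

\begin{abstract}
Quantum walks prepare the coherent encoding of the stationary distribution of a
reversible Markov chain, with $N$ states and spectral gap $\delta$, in time
$\OO(\sqrt{\delta^{-1}}\sqrt N)$. Orsucci, Briegel and Dunjko showed that
$\OO(\sqrt{\delta^{-1}}\sqrt[4]{N})$ per chain suffices along a slowly evolving
sequence, with only classical memory between steps. Their proof combines two
preparation routines with a further stage that transports quantum states from one
chain to the next. Here we prove the same theorem, including its instance-dependent
bound, by running plain Grover iterations on one initial state. A single inequality
shows that the samples left over from the previous chain are already good enough,
so nothing has to be transported. We also give a short self-contained proof of the
matching lower bound.
\end{abstract}

\section{Introduction}
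\label{sec:intro}

Many computations in statistical physics and machine learning come down to sampling
from the stationary distribution of a Markov chain (MC). For a reversible chain with
spectral gap $\delta$, a classical sample takes about $\delta^{-1}$
transitions~\cite{LP}. Quantum walks improve this dependence to $\sqrt{\delta^{-1}}$,
but on a general chain with $N$ states the standard method pays an extra factor
$\sqrt N$~\cite{Richter,OBD}. This factor is the inverse overlap between the initial
state of the algorithm and its target.

Better initial states are available when more is known about the chain. Dunjko and
Briegel construct them for monotonically decaying distributions~\cite{DB}. For random
walks on graphs, Apers starts from a superposition over a classically grown seed
set~\cite{Apers}. Quantum simulated annealing starts from the coherent encoding of a
neighbouring distribution and transports it along a sequence of
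chains~\cite{SBBK,WA,Zhao}. Transport alone does not suffice when every chain in the
sequence must yield a sample, because giving out the sample uses up the state.

Orsucci, Briegel and Dunjko~\cite{OBD} solved this last problem in time
$\OO(\sqrt{\delta^{-1}}\sqrt[4]N)$ per chain. They use one routine that starts from
the uniform superposition, and another that starts from classical samples of the
target itself. Each routine has its own failure analysis, based on fixed-point
amplitude amplification~\cite{YLC}, and the two are interleaved to find out which is
faster. To supply the samples, a further stage transports copies of the current state
to the next chain, using the quantum walks of both. We know of no later simplification
of this proof.

In this work we prove their theorem with one routine and no transport. The main
observation is that samples from the target are not needed. The elements that make good
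starting points carry almost all of the target distribution, so any distribution with
constant overlap must also give them constant weight. This is Eq.~\eqref{eq:key} below.
We then place the old samples and the uniform superposition in a single state, which
removes the choice between two routines. Ordinary Grover iterations finish the job. The
argument consists of two short propositions and a union bound.

The quantities $f$ and $C$ below, the trade-off between samples and the uniform
superposition, heralding, and the use of samples as memory all come from~\cite{OBD}.
Amplifying a superposition of classical seeds appears in~\cite{Apers}, and geometric
schedules for an unknown overlap go back to~\cite{BBHT}. Starting each stage from
samples of the preceding one is familiar from classical annealing. Our contribution is
to show that such samples already give the optimal quantum bound, and to obtain a
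shorter proof from this. No result of~\cite{OBD} is assumed.

\section{Problem and methods}
\label{sec:problem}

A distribution $\ppi$ on $[N]=\{1,\dots,N\}$ has the \emph{coherent encoding}
$\ket\ppi:=\sum_x\sqrt{\pi(x)}\ket x$. We write $\uu$ for the uniform distribution and
set
\begin{equation}
 f(\ppi):=\sum_x\sqrt{\pi(x)}\;\ge\;1,
 \qquad
 C(\ppi):=\min\Big\{f(\ppi),\,\frac{\sqrt N}{f(\ppi)}\Big\}\;\le\;\sqrt[4]N .
\end{equation}
We are given ergodic time-reversible MCs $P_1,P_2,\dots$ on $[N]$, with stationary
distributions $\ppi_t$ and known lower bounds $\delta_t$ on their spectral gaps. The
sequence is \emph{slowly evolving}: there is a constant $\eta\in(0,1]$ such that
$\braket{\ppi_t}{\ppi_{t+1}}^2\ge\eta$ for all $t$. At step $t$ we must output
$\ket{\ppi_t}$, and only classical data may be passed to step $t+1$. The values
$f(\ppi_t)$ are unknown.

Quantum access to a chain $P$ means access to a unitary
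$U_P:\ket x\ket0\mapsto\ket x\sum_y\sqrt{P(x\to y)}\ket y$, its inverse, and their
controlled versions. Run-time counts these calls and one- and two-qubit gates. The
notation $\OO$ hides the dependence on the constant $\eta$, and factors polylogarithmic
in the other parameters. This is the model of~\cite{OBD}.

We use the two standard quantum tools recalled below, and the Chernoff
bound~\cite[Thm.~4.5]{MU}: if $Y$ is a sum of independent $\{0,1\}$-valued variables and
$\EE\,Y\ge m$, then
\begin{equation}
\label{eq:chernoff}
 \Pr[\,Y\le m/2\,]\le e^{-m/8}.
\end{equation}

\subsection{Szegedy quantum walk}
\label{sec:szegedy}

The chain enters only through the reflection $\mathrm R(\ppi):=\II-2\ketbra\ppi$, which
is obtained by phase estimation on Szegedy's walk~\cite{Szegedy}. Precisely, let $P$ be
ergodic and reversible with gap at least $\delta$, and let $0<\xi\le1/2$. There is a
circuit $\widetilde{\mathrm R}$ with run-time $\OO(\sqrt{\delta^{-1}}\log\xi^{-1})$ such
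that
\begin{equation}
\label{eq:mnrs}
 \big\|\,\widetilde{\mathrm R}\,\ket v\ket0-(\mathrm R(\ppi)\ket v)\ket0\,\big\|\le\xi
 \qquad\text{for all unit vectors }\ket v\in\mathbb C^N ,
\end{equation}
and likewise for the controlled reflection. Up to a sign, this is the circuit
of~\cite[Thm.~6]{MNRS} conjugated by $U_P$. One controlled reflection also performs the
measurement $\{\ketbra\ppi,\II-\ketbra\ppi\}$: prepare the control in $\ket+$ and measure
it in the basis $\ket\pm$. We treat reflections as exact in Sec.~\ref{sec:prep} and
account for $\xi$ in App.~\ref{app:imperfect}.

\subsection{Amplitude amplification}

Let $\ket s$ be a state and $\Pi$ a projector, and write $\norm{\Pi\ket s}=\sin\theta$
with $0<\theta\le90^\circ$. The Grover iterate $G:=(2\ketbra s-\II)(\II-2\Pi)$ rotates
$\ket s$ by $2\theta$ towards $\Pi\ket s$~\cite{BHMT}. Hence, for every odd $L\ge1$,
\begin{equation}
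\label{eq:grover}
 \norm{\Pi\,G^{(L-1)/2}\ket s}^2=\sin^2(L\theta).
\end{equation}

\section{Preparation from samples of a nearby distribution}
\label{sec:prep}

Fix a target $\ppi$ and abbreviate $f=f(\ppi)$. We are given elements
$x_1,\dots,x_c\in[N]$, called \emph{seeds}. We first turn them into an initial state,
and then amplify that state.

\subsection{The initial state}

Define
\begin{equation}
\label{eq:s}
 \ket s:=\frac1{\sqrt{2c}}\sum_{j=1}^c\Big(\ket{j,0}\ket\uu+\ket{j,1}\ket{x_j}\Big),
 \qquad
 \Pi:=\II\otimes\ketbra\ppi .
\end{equation}
Every state in the range of $\Pi$ holds an exact copy of $\ket\ppi$ in its last
register. The labels in the first register are orthogonal, so
\begin{equation}
\label{eq:p}
 p:=\norm{\Pi\ket s}^2=\frac{f^2}{2N}+\frac1{2c}\sum_{j=1}^c\pi(x_j).
\end{equation}
In particular $p\ge1/(2N)$ for all seeds. Seeds from a nearby distribution do much
better.

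\begin{prop}
\label{prp:overlap}
Let the seeds be independent samples from a distribution $\ssi$ with
$\braket\ssi\ppi^2\ge\eta$. With probability at least $1-e^{-\eta c/32}$ we have
$1/\sqrt p\le16\,\eta^{-3/2}\,C(\ppi)$.
\end{prop}

\begin{proof}
Let $H:=\{x:\sqrt{\pi(x)}\ge\eta/(4f)\}$. Its complement has weight
$\pi(\overline H)\le\frac\eta{4f}\sum_x\sqrt{\pi(x)}=\eta/4$. The Cauchy--Schwarz
inequality, applied on $H$ and on $\overline H$, gives
\begin{equation}
\label{eq:key}
 \sqrt\eta\;\le\;\sum_x\sqrt{\sigma(x)\pi(x)}
 \;\le\;\sqrt{\sigma(H)}+\sqrt{\pi(\overline H)}
 \;\le\;\sqrt{\sigma(H)}+\tfrac12\sqrt\eta .
\end{equation}
Thus $\sigma(H)\ge\eta/4$. By \eqref{eq:chernoff}, at least $\eta c/8$ of the seeds lie
in $H$, except with probability $e^{-\eta c/32}$. In that case \eqref{eq:p} gives
\[
 p\;\ge\;\frac{f^2}{2N}+\frac{\eta^3}{256f^2}
 \;\ge\;\frac{\eta^3}{256}\max\Big\{\frac{f^2}N,\frac1{f^2}\Big\}
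 \;=\;\frac{\eta^3}{256\,C(\ppi)^2}.\qedhere
\]
\end{proof}

\subsection{The algorithm}

We do not know $p$, so we triple the rotation angle from one round to the next. An angle
that is repeatedly tripled cannot jump over the interval $[45^\circ,135^\circ]$, on which
$\sin^2$ is at least $1/2$.

\begin{algorithm}[H]
\caption{\Prep}
\label{alg:prep}
\textbf{Output:} $2c$ copies of $\ket\ppi$, or a failure flag.\\[1mm]
\textbf{Input:} quantum access to $P$; seeds $x_1,\dots,x_c$, which define $\ket s$ and
$G$ through Eq.~\eqref{eq:s}.\\[1mm]
\textbf{Algorithm:}
\begin{enumerate}
\item For $L=1,3,9,\dots$ with $L\le5\sqrt N$, run \emph{round $L$}, which consists of
$8c$ trials:
\begin{itemize}
\item[] Prepare $G^{(L-1)/2}\ket s$ and measure $\{\Pi,\II-\Pi\}$. On outcome $\Pi$, keep
the last register. As soon as $2c$ registers have been kept, return them and stop.
\end{itemize}
\item If the rounds are exhausted, signal failure.
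\end{enumerate}
\end{algorithm}

A trial in round $L$ uses $(L+1)/2\le L$ reflections around $\ket\ppi$. A run that stops
in round $L$ therefore uses at most $8c\,(1+3+\dots+L)\le12cL$ of them.

\begin{prop}
\label{prp:amplify}
For any seeds, a successful run of \Prep{} returns exactly $\ket\ppi^{\otimes2c}$. With
probability at least $1-e^{-c/2}$ the run succeeds in a round with $L\le3/\sqrt p$.
\end{prop}

\begin{proof}
The first claim holds by the definition of $\Pi$. For the second, write
$\sqrt p=\sin\theta$ and let $L$ be the least of $1,3,9,\dots$ with $L\theta\ge45^\circ$.
Then $L\theta\le135^\circ$, which is less than $3$ radians. Hence
$L\le3/\sin\theta=3/\sqrt p\le5\sqrt N$, and round $L$ is on the list. By
\eqref{eq:grover}, its $8c$ independent trials each give outcome $\Pi$ with probability
at least $1/2$. By \eqref{eq:chernoff} with $m=4c$, this round alone would supply $2c$
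copies, except with probability $e^{-c/2}$.
\end{proof}

\section{Application to slowly evolving sequences}
\label{sec:application}

The protocol for a sequence is now immediate. \emph{At step $t$, run \Prep{} for $P_t$
on the stored seeds. Output $c$ of the copies, and measure the other $c$ in the
computational basis to obtain the new seeds.} After a failure, keep the old seeds. This
gives the main result of~\cite{OBD}.

\begin{theo}
\label{thm:main}
Let $P_1,P_2,\dots$ be slowly evolving, let $c\ge1$ be an integer and let
$0<\err\le1/2$. The protocol stores only $c$ elements of $[N]$ between steps, and can be
implemented so that the following hold.
\begin{enumerate}
\item[(i)] Whatever seeds it receives, step $t$ is within trace distance $\err$ of a
procedure that signals failure with probability at most $e^{-c/2}$ and otherwise outputs
exactly $\ket{\ppi_t}^{\otimes c}$.
\item[(ii)] For each $t\ge2$, with probability at least $1-3e^{-\eta c/32}-2\err$, step
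$t$ succeeds after $\Oh(\eta^{-3/2}c\,C(\ppi_t))$ reflections and within run-time
\begin{equation}
\label{eq:runtime}
 \OO\Big(c^2\,C(\ppi_t)\sqrt{\delta_t^{-1}}\Big)
 \;\subseteq\;
 \OO\Big(c^2\,\sqrt[4]N\sqrt{\delta_t^{-1}}\Big).
\end{equation}
The same holds for $t=1$ if the initial seeds are independent samples from $\ppi_1$.
\end{enumerate}
\end{theo}

\begin{proof}
By the routine accounting in App.~\ref{app:imperfect}, a step can be implemented within
trace distance $\err$ of the same step with exact reflections, and a run that stops in
round $L$ then takes time $\OO(c^2L\,\delta_t^{-1/2})$. Claim (i) follows from
Prop.~\ref{prp:amplify}.

For (ii), make the reflections in steps $t-1$ and $t$ exact. This changes any probability
by at most $2\err$. By Prop.~\ref{prp:amplify}, step $t-1$ succeeds except with
probability $e^{-c/2}$, whatever happened before it. Given success, it leaves $c$
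independent samples from $\ppi_{t-1}$. Apply Prop.~\ref{prp:overlap} with
$\ssi=\ppi_{t-1}$ and $\ppi=\ppi_t$, and then Prop.~\ref{prp:amplify}. Except with
further probability $e^{-\eta c/32}+e^{-c/2}$, step $t$ succeeds in a round with
\begin{equation}
\label{eq:L}
 L\le48\,\eta^{-3/2}\,C(\ppi_t).
\end{equation}
This gives both cost bounds. For $t=1$, take $\ssi=\ppi_1$.
\end{proof}

With $c=\lceil32\eta^{-1}\ln\err^{-1}\rceil$ all error terms are $\Oh(\err)$, and the
run-time per chain is $\OO(\sqrt[4]N\,\delta_t^{-1/2})$. The bounds do not deteriorate
with $t$, so the sequence may be infinite. The ideal output in (i) is a pure state that
does not depend on the seeds, so it is independent of all earlier outputs. For the same
reason the new seeds are independent of the released copies, and the proof still applies
when $P_{t+1}$ is chosen on the basis of earlier outputs. If no initial samples are
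available, arbitrary seeds will do, at a one-time cost of $\Oh(c\sqrt N)$ reflections.

A strict time limit can also be imposed, as in~\cite{OBD}, by omitting the rounds with
$L>48\eta^{-3/2}\sqrt[4]N$. This has no effect on a step that satisfies \eqref{eq:L}.
Starting from samples of $\ppi_1$, the first $n$ steps then all succeed except with
probability $n(3e^{-\eta c/32}+2\err)$.

\section{Optimality analysis}
\label{sec:optimality}

The factor $C(\ppi)$ cannot be improved by algorithms that see the chain only through
$\mathrm R(\ppi)$, even if they hold quantum copies in place of classical seeds. This was
shown in~\cite{OBD}: turning $c$ copies of $\ket\ppi$ into $c+1$ independent classical
samples takes $\Omega(C(\ppi)/c^2)$ reflections. The hard instances are the uniform
distributions $\uu_S$ on unknown sets $S$ of a given size $K$, for which
$C(\uu_S)=\min\{\sqrt K,\sqrt{N/K}\}$.

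In App.~\ref{app:lower} we prove this from first principles, in the stronger form
$\Omega(C(\uu_S)/\sqrt c)$. Here we claim no new method. We use the instances
of~\cite{OBD} and the inner-product adversary argument of Aaronson and
Christiano~\cite{AC}, and reduce the work to one second-moment formula and one operator
identity. Related bounds are known for approximate counting with subset
states~\cite{BR} and for cloning Haar-random states~\cite{HLLZ}.

\section{Discussion}

The fourth root can be read off from Eq.~\eqref{eq:p}. Its first term is of order
$f^2/N$ and its second is at least of order $1/f^2$, so their sum is
$\Omega(1/\sqrt N)$. Slow evolution is used only in Eq.~\eqref{eq:key}.

The shorter route also gives slightly more. The number of reflections is linear in $c$,
where the bound of~\cite{OBD} is quadratic. Step $t$ accesses only $P_t$, so the gaps of
neighbouring chains play no role in its cost. Without the strict time limit, poor seeds
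can only slow a step down, and the protocol recovers from a failure by itself.

The price is a worse dependence on the constant $\eta$. If $\eta$ were allowed to vanish
with $N$, which is outside the setting of~\cite{OBD}, coherent transport would be
preferable, since it adds only $\OO(1)\cdot\eta^{-1/2}$ reflections per copy. We have not
revisited the two variants given in~\cite{OBD}, for quantum memory and for marked
elements.

\appendix

\section{Imperfect reflections and gate count}
\label{app:imperfect}

In round $L$, implement each reflection around $\ket\ppi$ by the circuit in
Eq.~\eqref{eq:mnrs}, with fresh ancillas and precision $\xi=\err/(12cL^2)$. This includes
the reflections used for measurements. Regard \Prep{} as a fixed circuit whose operations
are conditioned on not having stopped, and replace the exact reflections one at a time.
Each replacement changes the final state, including all measurement records, by at most
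$\xi$ in trace distance. The total change is at most
\[
 \sum_{L=1,3,9,\dots}8cL\cdot\frac{\err}{12cL^2}\;\le\;\err .
\]
The records determine the success flag and the stopping round, so these are covered too.

To prepare $\ket s$, create the uniform superposition of the $2c$ labels. Then,
controlled on the label, prepare $\ket\uu$ or write down $x_j$. This takes $\OO(c)$
gates, and hence so does a reflection around $\ket s$. A run that stops in round $L$ uses
$\Oh(cL)$ such operations and at most $12cL$ reflections around $\ket\ppi$. Its run-time
is therefore
$\OO\big(cL\,(c+\sqrt{\delta^{-1}})\big)\subseteq\OO(c^2L\sqrt{\delta^{-1}})$, where
$\err$ enters only through a factor $\log(cL/\err)$.

\section{Lower bound on the number of reflections}
\label{app:lower}

\begin{theo}
\label{thm:lower}
Let $c\ge1$ and $\max\{c,2\}\le K\le N/2$. Consider a circuit that receives
$\ket{\uu_S}^{\otimes c}$ and makes $T$ calls to the controlled reflection
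$\mathrm R(\uu_S)$. Suppose that, for every $S\subseteq[N]$ of size $K$, its output is
within total variation distance $\epsilon=(64c)^{-2}$ of $c+1$ independent samples from
$\uu_S$. Then
\[
 T\;\ge\;\frac1{64}\min\Big\{\sqrt{K/c},\,\sqrt{N/K}\Big\}
 \;\ge\;\frac{C(\uu_S)}{64\sqrt c}.
\]
\end{theo}

\begin{proof}
Put $d=\lceil K/(2c)\rceil$ and $q=d/K\ge1/(2c)$. We have $q\le1/c$ if $c\ge2$ and
$q\le2/3$ if $c=1$, so $(1-q)^c\ge1/4$ in both cases. Choose $S$ uniformly. Obtain $S'$
by removing a uniform $d$-subset $A\subseteq S$ and adding an independent uniform
$d$-subset $B\subseteq\overline S$. The pairs $(S,S')$ and $(S',S)$ have the same law,
and $\braket{\uu_S}{\uu_{S'}}=1-q$.

Defer all measurements to the end. Let $\ket\Psi$ and $\ket{\Psi'}$ be the current states
of the circuit on $S$ and $S'$. We follow $W:=\EE\,\braket\Psi{\Psi'}$, which only oracle
calls can change.

\paragraph{The total change.}
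Initially $W=(1-q)^c$. Let $\mmu_S$ be the output distribution on $S$. At the end,
splitting both states according to the output and applying Cauchy--Schwarz gives
$|\braket\Psi{\Psi'}|\le\braket{\mmu_S}{\mmu_{S'}}$. Since
$(\sqrt a-\sqrt b)^2\le|a-b|$, the vector $\ket{\mmu_S}$ is within $\sqrt{2\epsilon}$ of
$\ket{\uu_S}^{\otimes(c+1)}$. So finally $|W|\le(1-q)^{c+1}+2\sqrt{2\epsilon}$, and $W$
has changed by at least
\begin{equation}
\label{eq:total}
 q(1-q)^c-2\sqrt{2\epsilon}\;\ge\;q/8 .
\end{equation}

\paragraph{A second moment.}
A uniform $d$-subset $D$ of an $n$-set $X$ contains a given point with probability $d/n$,
and a given pair with probability $\beta\le d^2/n^2$. Thus, for any numbers $v_x$,
\[
 \EE\,\Big|\sum_{x\in D}v_x\Big|^2
 =\Big(\frac dn-\beta\Big)\sum_{x\in X}|v_x|^2+\beta\,\Big|\sum_{x\in X}v_x\Big|^2 .
\]
Fix $S$ and a vector $\ket v\perp\ket{\uu_S}$, so that $\sum_{x\in S}v_x=0$. Then
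$\sqrt K\braket{\uu_{S'}}v=\sum_{x\in B}v_x-\sum_{x\in A}v_x$. The two sums are
independent and the second has mean zero, so their second moments add. Using $N-K\ge K$
and $|\sum_{x\notin S}v_x|^2\le(N-K)\norm v^2$, we get
\begin{equation}
\label{eq:gamma}
 \EE_{S'}|\braket{\uu_{S'}}v|^2
 \le\frac1K\Big(\frac dK+\frac{d^2}{N-K}\Big)\norm v^2
 =q^2\Big(\frac1d+\frac K{N-K}\Big)\norm v^2
 \le\gamma\norm v^2,
\end{equation}
where $\gamma:=4q^2\max\{c/K,\,K/N\}$.

\paragraph{The change per call.}
A call applies $\II-2Q$, where $Q=\ketbra1\otimes\ketbra{\uu_S}\otimes\II$. Define $Q'$
likewise for $S'$. We have
\[
 (\II-2Q)(\II-2Q')-\II=-2\,Q(\II-Q')-2\,(\II-Q)Q' .
\]
By the symmetry between $S$ and $S'$, the call therefore changes $W$ by at most
$4\,\EE\norm{Q'(\II-Q)\ket\Psi}$. The part of $(\II-Q)\ket\Psi$ with control bit $1$ has
the form $\sum_w\ket1\ket{v_w}\ket w$, where $w$ runs over a basis of the workspace. The
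vectors $\ket{v_w}$ depend only on $S$, are orthogonal to $\ket{\uu_S}$, and satisfy
$\sum_w\norm{v_w}^2\le1$. Summing \eqref{eq:gamma} over $w$ gives
$\EE\norm{Q'(\II-Q)\ket\Psi}^2\le\gamma$. Each call thus changes $W$ by at most
$4\sqrt\gamma$. Comparing with \eqref{eq:total} yields $4T\sqrt\gamma\ge q/8$, which is
the claim.
\end{proof}

For constant $c$ the permitted error $\epsilon$ is a constant. The bound also applies to
circuits that are only required to work for ergodic chains. Indeed, for $0<\lambda<1$ the
distribution $(1-\lambda)\uu_S+\lambda\uu$ is stationary for the ergodic reversible chain
that resamples from it at every transition. The output of a fixed circuit is continuous
in $\lambda$, so a circuit with error at most $\epsilon$ on all these distributions
satisfies the hypothesis of Thm.~\ref{thm:lower}.

\end{document}
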